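\documentclass[final]{siamltex}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PTR}{PT\R^2}
\newcommand{\Dh}{\Delta_H}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\vt}{\vartheta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\par\nobreak\smallskip}

\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Lemma}[Theorem]{\bf Lemma}
\newtheorem{Corollary}[Theorem]{\bf Corollary}
\newtheorem{Definition}[Theorem]{\bf Definition}
\newtheorem{Proposition}[Theorem]{\bf Proposition}
\newtheorem{remark}[Theorem]{\bf Remark}

\begin{document}

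\title{Stable reconstruction of hypoelliptic diffusion over a hidden disc: critical radius and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the hypoelliptic heat equation on the bundle of directions $\PTR$ that is used for image reconstruction in the model of Petitot, Citti and Sarti, with a weight $\beta>0$ on the angular derivative. We ask when its solution at time $T$ can be recovered, by a bounded linear operator between $L^2$ spaces, from its values during $(0,T)$ over the complement of a region $\Omega\subset\R^2$.

For a disc of radius $R$ we prove that the radius $1/\beta$ is critical. If $\beta R<1$, recovery is possible for $T>T^*$ and impossible for $T<T^*$, where $T^*=(1-\sqrt{1-\beta^2R^2})/\beta^2$, and any Gaussian blur of the solution can be recovered in any positive time. If $\beta R>1$, or if $\Omega$ contains an infinite stripe of positive width, not even a Gaussian blur can be recovered, whatever the time. The borderline cases $T=T^*$ and $\beta R=1$ are not settled.

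By duality, the same thresholds tell when every $L^2$ corruption of the lifted image over a disc can be erased by acting only outside the disc. The positive results rest on an explicit family of local eigenfunctions, entire in the eigenvalue, built from Mathieu functions and evanescent waves.
\end{abstract}

\section{Introduction}

This paper concerns the limits of a method of image reconstruction which comes from the model of the visual cortex V1 due to Petitot \cite{petitot} and to Citti and Sarti \cite{CS}. In the form given to it by Boscain, Duplaix, Gauthier and Rossi \cite{BDGR}, the method has three stages.

\begin{enumerate}
\item The image is smoothed by a Gaussian and lifted, along the directions of its level lines, to a function $\phi_0$ on $\PTR=\R^2\times P^1$, where $P^1=\R/\pi\Z$.
\item The lift evolves during a time $T$ according to
\begin{equation}\label{eq-heat}
\partial_t\phi=\Dh\phi,\qquad \Dh=X_1^2+\beta^2\partial_\theta^2,\qquad X_1=\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}.
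\end{equation}
\item The output is the image $\max_\theta\phi(x,\theta,T)$.
\end{enumerate}

In \cite{BDGR} the parameters $T$ and $\beta$ are tuned by hand. The experiments there indicate that heavier corruption calls for a longer time, and that a grid of stripes leaves a trace, which the authors regard as hardly avoidable. Later versions of the algorithm \cite{BCGR,BCGPR} use the position of the corrupted region to correct the solution while it evolves. This leads to a basic question. How large a region can the diffusion \eqref{eq-heat} tie to its surroundings, and how much time does it need?

We give the question the following meaning. Let $\Omega\subset\R^2$ be closed and put $Q_T=(\R^2\setminus\Omega)\times P^1\times(0,T)$. Let $G_\sigma$ be the Gaussian on $\R^2$ with standard deviation $\sigma$, and let $G_0$ be the Dirac mass. Norms without a subscript are $L^2$ norms.

\begin{Definition}
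Let $T>0$ and $\sigma\ge0$. We say that $\Omega$ is reconstructible in time $T$ up to the blur $\sigma$ if there is $C$ such that every solution $\phi(t)=e^{t\Dh}\phi_0$, $\phi_0\in L^2(\PTR)$, satisfies
\begin{equation}\label{eq-obs}
\|G_\sigma*\phi(T)\|\le C\,\|\phi\|_{L^2(Q_T)}.
\end{equation}
When $\sigma=0$ we simply say that $\Omega$ is reconstructible in time $T$.
\end{Definition}

Inequality \eqref{eq-obs} holds if and only if there is a bounded linear operator $\Rec$ from $L^2(Q_T)$ to $L^2(\PTR)$ such that
\begin{equation}\label{eq-rec}
\Rec(\phi|_{Q_T})=G_\sigma*\phi(T)
\end{equation}
for all solutions. In words, the activity of the neurons over $\Omega$ can be stably computed from the activity of the others, with no prior information on the image. For $\sigma=0$ this is final-state observability. Our main results are the following.

\begin{Theorem}\label{t-disc}
Let $\beta>0$ and let $\Omega$ be a closed disc of radius $R>0$.
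\begin{enumerate}[(i)]
\item If $\beta R<1$, then $\Omega$ is reconstructible in every time $T>T^*(R)$, where
$$
T^*(R)=\frac{1-\sqrt{1-\beta^2R^2}}{\beta^2}.
$$
Up to any blur $\sigma>0$, it is reconstructible in every time $T>0$.
\item If $\beta R<1$ and $T<T^*(R)$, then $\Omega$ is not reconstructible in time $T$.
\item If $\beta R>1$, then \eqref{eq-obs} fails for all $T>0$ and all $\sigma\geq0$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{t-stripe}
If $\Omega$ contains an infinite straight stripe of positive width, then \eqref{eq-obs} fails for all $\beta>0$, $T>0$ and $\sigma\ge0$.
\end{Theorem}

Thus the weight $\beta$ has a precise meaning: $1/\beta$ is the radius beyond which no diffusion time suffices. Below that radius the minimal time lies between $R^2/2$ and $R^2$. It stays bounded as $R$ approaches $1/\beta$, and then jumps to infinity. We draw three consequences.

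\begin{enumerate}[A) ]
\item The positive result for $T>T^*(R)$ extends to any union of uniformly separated discs of radius $R<1/\beta$. The negative results extend to any region containing a disc to which they apply (Corollary \ref{c-union}).
\item Under the conditions of the positive result, every $L^2$ corruption of the lift can be erased exactly at time $T$ by an input acting outside $\Omega$. Under the conditions of the negative results, a generic $L^2$ corruption over $\Omega$ cannot (Proposition \ref{p-erase}). For stripes, this is a rigorous counterpart of the observation in \cite{BDGR} recalled above.
\item The obstructions for discs are not caused by artificial initial data. They persist if \eqref{eq-rec} is required only for lifts of smoothed white discs on a black background, provided that the angular profile of the lift is even and has no vanishing Fourier coefficient (Proposition \ref{p-lifts}).
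\end{enumerate}

\begin{remark}\rm
These statements concern the linear evolution \eqref{eq-heat}. They do not say that destroyed pixels can be guessed: in \eqref{eq-rec} the data over $\Omega$ are present but unread, and the input in B) depends on the corruption. We do not settle the cases $T=T^*(R)$ and $\beta R=1$. For general shapes we obtain only the bounds in A) and Theorem \ref{t-stripe}.
\end{remark}

Minimal times are known to occur for other degenerate heat equations. For the Grushin equation they were discovered in \cite{BCG}. The value $a^2/2$, for observation from two symmetric strips at distance $a$ from the singular line, was found in \cite{BMM}. Other regions and coefficients are treated in \cite{BDE,DK,DKR}, and almost-Riemannian surfaces in \cite{tamekue,BHT}. Koenig \cite{koenig} proved that the Grushin equation is never observable from the complement of a strip crossing the singular line, and Theorem \ref{t-stripe} is an analogue of his result.

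The closest results for contact structures are those of \cite{BC,BDE} on the Heisenberg group. There the Reeb field commutes with the sub-Laplacian and preserves the observed set, and the problem splits into one-dimensional problems. Neither property holds here. To our knowledge, the observability of \eqref{eq-heat} has not been studied before. As $\beta R\to0$ one has $T^*(R)\sim R^2/2$, in agreement with \cite{BMM}, and the critical radius is lost in this limit.

We borrow three ideas. The reduction of \eqref{eq-heat} to the Mathieu equation is that of \cite{ABGR,DF,BDGR}. The parametrization of solutions by one Gevrey function of time is the flatness method of \cite{LMR,MRR}. The use of the lowest eigenvalue at complex frequencies to disprove observability is due to Koenig \cite{koenig}; see also \cite{DK}. The main new tool is formula \eqref{eq-W}. It places the generalized eigenfunctions of $\Dh$ in a family of local eigenfunctions on the disc of radius $1/\beta$, which is entire in the eigenvalue and has the growth that gives $T^*$.

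The paper is organized as follows. Section \ref{s-model} fixes the notation and states two lemmas on Mathieu functions. Section \ref{s-pos} proves Theorem \ref{t-disc}(i). Section \ref{s-neg} proves the rest of Theorem \ref{t-disc} and Theorem \ref{t-stripe}. Section \ref{s-images} contains A), B) and C). The two lemmas are proved in Appendix A.

\section{The mathematical model and the Mathieu equation}\label{s-model}

\subsection{Normalization and Fourier transform}

The change of variables $x\mapsto\beta x$, $t\mapsto\beta^2t$ reduces everything to $\beta=1$. We assume this in all proofs, and we write
$$
\tau(r)=1-\sqrt{1-r^2},\qquad e(\theta)=(\cos\theta,\sin\theta),\qquad n(\theta)=(-\sin\theta,\cos\theta).
$$
With $p=x\cdot e(\theta)$ and $z=x\cdot n(\theta)$, we have for all $\al\in\C$
\begin{equation}\label{eq-phase}
x\cdot n(\theta-\al)=p\sin\al+z\cos\al .
\end{equation}
On $\PTR$ the field $X_1$ is defined only up to sign, which is harmless below.

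Let $\hat v(\xi,\theta)=\int e^{-i\xi\cdot x}v(x,\theta)\,dx$. At the frequency $\xi=\pm k\,n(\vt)$, and in the variable $\al=\theta-\vt$, the operator $-\Dh$ becomes
$$
H_k=-\partial_\al^2+k^2\sin^2\al\qquad\mbox{on }L^2(P^1).
$$
This defines the self-adjoint contraction semigroup $e^{t\Dh}$. Its solutions are smooth for $t>0$, by H\"ormander's theorem. As $k\to+\infty$, the two lowest eigenvalues of $H_k$ satisfy \cite[20.2.30]{AS}
\begin{equation}\label{eq-eig}
\lam_0(k)=k+O(1),\qquad \lam_1(k)=3k+O(1).
\end{equation}

For $m\in\Z$ and $k\in\C$, the function
$$
E_{m,k}(x,\vt)=e^{im\vt}\left(e^{ikx\cdot n(\vt)}+(-1)^me^{-ikx\cdot n(\vt)}\right)
$$
is entire and $\pi$-periodic in $\vt$. Put
$$
\F_{m,k}v\,(\al)=\int_{\PTR}v(x,\theta)E_{m,k}(x,\theta-\al)\,dx\,d\theta=\int_0^{2\pi}e^{im\vt}\,\hat v(-k\,n(\vt),\vt+\al)\,d\vt .
$$
Plancherel's theorem in polar coordinates gives, for $s,\sigma\ge0$,
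\begin{equation}\label{eq-planch}
\|G_\sigma*e^{s\Dh}v\|^2=\frac1{(2\pi)^3}\sum_{m\in\Z}\int_0^\infty e^{-\sigma^2k^2}\|e^{-sH_k}\F_{m,k}v\|^2\,k\,dk .
\end{equation}

We also need the usual local energy estimate. Let $\varpi\in C^\infty(\R^2,\R)$ be bounded, have bounded gradient and vanish near $\Omega$. An integration by parts gives $\frac{d}{dt}\|\varpi\phi\|^2\le-\|\varpi X_1\phi\|^2+4\|\phi X_1\varpi\|^2$. Multiplying by $t$ and integrating, we get for $0<t_1<T$
\begin{equation}\label{eq-energy}
\|\varpi\phi(T)\|^2+\int_{t_1}^T\|\varpi X_1\phi\|^2dt\le C\|\phi\|_{L^2(Q_T)}^2 .
\end{equation}

\subsection{A recessive Mathieu function}

Consider the Mathieu equation
\begin{equation}\label{eq-mathieu}
\psi''=(k^2\sin^2\al-\lam)\psi,\qquad \al\in\C,
\end{equation}
and write $\Wr[f,g]=fg'-f'g$. Throughout the paper, $M$ denotes a quantity of the form
$$
M=C\exp\left(C(|k|+|\lam|)^{3/4}\right),
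$$
where $C$ may change from line to line but does not depend on $k,\lam,m$ or on the point considered. The following solution decays as $\al\to-i\infty$.

\begin{Lemma}\label{l-rec}
Equation \eqref{eq-mathieu} has a solution $\Phi(\al)=\Phi(\al;k,\lam)$, holomorphic for $\al,\lam\in\C$ and $\re k>0$, such that $\Wr[\Phi,\Phi(\cdot-\pi)]=-k$ and, if $|k|\ge2$,
\begin{equation}\label{eq-Phi}
|\Phi(\al)|\le Me^{-|\im\al|/2}\,|e^{-k\cos\al}|,\qquad |\Phi'(\al)|\le Me^{|\im\al|/2}\,|e^{-k\cos\al}|
\end{equation}
on the set $\Sigma=[-\pi,\pi]\cup\{|\re\al|\le\pi/2,\ \im\al\le0\}$.
\end{Lemma}

Translation by $\pi$ acts on the solutions of \eqref{eq-mathieu} with determinant one. Let $D=D(k,\lam)$ be its trace. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq-D}
\Phi(\al+\pi)+\Phi(\al-\pi)=D\,\Phi(\al).
\end{equation}
Define $\Psi(\al)=\Phi(\al-\pi)-\Phi(\al)$. Then
\begin{equation}\label{eq-jump}
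\Psi(\al)-\Psi(\al+\pi)=(D-2)\,\Phi(\al),\qquad \Wr[\Phi,\Psi]=-k .
\end{equation}
Taking the Wronskian of \eqref{eq-D} with $\Phi(\cdot-\pi)$ at $\al=0$ gives $-kD=\Phi(\pi)\Phi'(-\pi)-\Phi'(\pi)\Phi(-\pi)$. Hence, for $\re k>0$ and $|k|\geq2$,
\begin{equation}\label{eq-bounds}
|D|\le Me^{2\re k},\qquad |\Psi(\al)|\le Me^{|\cos\al|\re k}\quad(0\le\al\le\pi).
\end{equation}

Suppose that \eqref{eq-mathieu} has a nonzero $\pi$-periodic solution. Then $D=2$, so $\Psi$ is $\pi$-periodic and nonzero. The function $\Phi$ is not $\pi$-periodic, since $\Wr[\Phi,\Phi(\cdot-\pi)]\ne0$. Therefore every $\pi$-periodic solution is a multiple of $\Psi$.

\begin{Lemma}\label{l-ground}
There is $k_1\geq2$ such that $\lam_0$ extends holomorphically from $(k_1,\infty)$ to
$$
\mathcal G=\{k\in\C:\ \re k>k_1,\ |\im k|<(\re k)^3\},
$$
with $|\lam_0(k)-k|\le1$. For $k\in\mathcal G$ and $\lam=\lam_0(k)$, equation \eqref{eq-mathieu} has a nonzero even $\pi$-periodic solution.
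\end{Lemma}

\section{Reconstruction over a disc of subcritical radius}\label{s-pos}

\subsection{Local eigenfunctions}

We call $k$ \emph{admissible} if $k\in[2,\infty)$, or if $|k|=2$ and $\re k>0$. Complex values serve only to handle low frequencies. Let $\gamma\subset\Sigma$ be the path which rises vertically from $-\arg k-i\infty$ to $-\arg k$ and then follows the real axis to $0$. For $m\ge0$, $\lam\in\C$ and $|x|<1$, define
\begin{equation}\label{eq-W}
W(x,\theta;\lam)=\int_0^\pi E_{m,k}(x,\theta-\al)\Psi(\al)\,d\al+(D-2)\int_\gamma E_{m,k}(x,\theta-\al)\Phi(\al)\,d\al .
\end{equation}
For real $k$, the first term is a superposition of plane waves. It is an eigenfunction of $\Dh$ when $\lam$ is an eigenvalue of $H_k$. The second term is a superposition of evanescent waves, and it makes up for the lack of periodicity of $\Psi$ at all other values of $\lam$.

\begin{Proposition}\label{p-W}
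Let $0<r<1$, $m\geq0$, and let $k$ be admissible. The function $W$ is smooth on $\{|x|<1\}\times P^1$ and entire in $\lam$, and $\Dh W=-\lam W$. For $|x|\le r$,
\begin{equation}\label{eq-Wbound}
|W|\le Me^{|k|(1+\tau(r))}.
\end{equation}
For fixed $m$ and $k$, each derivative of $W$ in $(x,\theta)$ is $O(e^{C|\lam|^{3/4}})$ on $|x|\le r$.
\end{Proposition}

\begin{proof}
Write $E=E_{m,k}(x,\theta-\al)$. Since $m\ge0$, we have $|e^{im(\theta-\al)}|\le1$ on $\Sigma$.

Let $k$ be real. The first term in \eqref{eq-W} is at most $Me^k$, by \eqref{eq-bounds}. At $\al=-iy$ with $y\geq0$, formula \eqref{eq-phase} gives $|E|\le2e^{kr\sinh y}$. By \eqref{eq-Phi} and \eqref{eq-bounds}, the second term is at most
$$
Me^{2k}\int_0^\infty e^{-y/2}e^{-k(\cosh y-r\sinh y)}\,dy\le Me^{2k-k\sqrt{1-r^2}},
$$
because $\cosh y-r\sinh y\ge\sqrt{1-r^2}$. This is \eqref{eq-Wbound}.

Let $|k|=2$ and $\al=-\arg k-iy$. Then $ke^{i\al}=2e^y$, so that $\re(k\cos\al)\ge e^y-1$, while $|kx\cdot n(\theta-\al)|\le r(e^y+1)$. Hence $|E\Phi|\le M\exp(-(1-r)e^y)$, and $|W|\le M$.

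In both cases the integrand decays doubly exponentially along $\gamma$. This justifies differentiation under the integral sign and gives the last assertion.

Finally, $\Dh E=\partial_\al^2E-k^2\sin^2\al\,E$. Thus every solution $\psi$ of \eqref{eq-mathieu} satisfies
$$
(\Dh+\lam)E\,\psi=\partial_\al\left(\psi\,\partial_\al E-\psi'E\right).
$$
Let $B$ be the value of $\Phi\,\partial_\al E-\Phi'E$ at $\al=0$. By \eqref{eq-jump} and the periodicity of $E$, the first term of \eqref{eq-W} contributes $-(D-2)B$ to $(\Dh+\lam)W$. The second contributes $(D-2)B$.
\end{proof}

\subsection{Entire functions of the time derivative}\label{s-calc}

We are going to replace $\lam$ by $\partial_t$. Say that a smooth function $y$ on a compact interval has \emph{bounds $(A,L)$} if $|y^{(j)}|\le AL^j(j!)^{5/4}$ for all $j\ge0$. The product of two functions with bounds $(A,L)$ and $(A',L')$ has bounds $(AA',L+L')$. Since $5/4>1$, there are cutoff functions with such bounds.

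Let $P(\lam)=\sum P_j\lam^j$ be entire, with $|P(\lam)|\le Be^{c|\lam|^{3/4}}$. Cauchy's estimate on $|\lam|=j^{4/3}$ gives $|P_j|\le Be^{cj}(j!)^{-4/3}$. Put
$$
P(\partial_t)y=\sum_{j\ge0}P_j\,y^{(j)} .
$$
If $y$ has bounds $(A,L)$, the inequalities $(i+j)!\le2^{i+j}i!\,j!$ and $4/3>5/4$ show that $P(\partial_t)y$ has bounds $(C'AB,3L)$, where $C'$ depends only on $c$ and $L$. The operator $P(\partial_t)$ is local. Moreover $(PQ)(\partial_t)=P(\partial_t)Q(\partial_t)$, because the double series converges absolutely.

This applies to $D$, to $W$, and to $\Phi(\al)$ and its first two derivatives for $|\al|\le\pi$, all regarded as functions of $\lam$.

\subsection{The reconstruction procedure}\label{s-proc}

We now prove Theorem \ref{t-disc}(i). Let $\Omega=\{|x|\le R\}$ with $R<1$. Fix
$$
R<r<1,\qquad 0<t_1<t_2<T,\qquad s=T-t_2,\qquad 0<\eps<s.
$$
Constants may depend on these numbers.

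\step{STEP 1: Localization}
Let $\kappa(x)$ be a smooth cutoff, equal to one near $\Omega$ and supported in $\{|x|<r\}$. Then $v=\kappa\phi$ satisfies
$$
\partial_tv-\Dh v=g,\qquad g=-2X_1\kappa\,X_1\phi-\phi\,X_1^2\kappa .
$$
Apply \eqref{eq-energy} with $\varpi=1$ on the support of $1-\kappa$. Measuring $g$ in $L^2(\PTR\times(t_1,T))$, we obtain
\begin{equation}\label{eq-g}
\|(1-\kappa)\phi(T)\|+\|g\|\le C\|\phi\|_{L^2(Q_T)} .
\end{equation}
By Duhamel's formula,
\begin{equation}\label{eq-duhamel}
\|v(T)-e^{s\Dh}v(t_2)\|\le C\|g\| .
\end{equation}
It remains to estimate $e^{s\Dh}v(t_2)$ in terms of $g$. We use the orthogonal decomposition $g=\sum_m g_m$, in which $g_m$ is multiplied by $e^{-im\omega}$ when both $x$ and $\theta$ are rotated by the angle $\omega$.

\step{STEP 2: A backward solution on the fibre}
Let $k$ be admissible and $\psi_0\in L^2(P^1)$, $\|\psi_0\|=1$. For $t\in[t_1,t_2]$ put $\psi(\cdot,t)=e^{-(T-t)H_k}\psi_0$. Then
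\begin{equation}\label{eq-back}
\psi''=(k^2\sin^2\al-\partial_t)\psi .
\end{equation}
As functions of $t$, both $\psi$ and $\psi'$ have bounds $(A_k,L)$, uniformly in $\al$, where $L$ is independent of $k$ and
$$
A_k=C|k|^2e^{-(s-\eps)|k|}.
$$
Indeed, Sobolev's inequality gives $\|\partial_t^j\psi\|_{C^1}\le C|k|^2(\|H_k^j\psi\|+\|H_k^{j+1}\psi\|)$. For real $k$ we then use the spectral theorem, the bound $H_k\ge k-C$ from \eqref{eq-eig}, and $\lam^je^{-\eps\lam}\le\eps^{-j}j!$. For $|k|=2$, the operators $H_k$ are uniformly bounded perturbations of $-\partial_\al^2$. Their semigroups are holomorphic in the right half-plane, with locally uniform bounds, and we use Cauchy's estimates.

\step{STEP 3: Parametrization by one function of time}
For $|\al|\le\pi$ define
$$
y(t)=-\frac1k\Big(\Phi(\al;\partial_t)\psi'(\al,t)-\Phi'(\al;\partial_t)\psi(\al,t)\Big)=:-\frac1k\Wr[\Phi,\psi].
$$
By \eqref{eq-mathieu} and \eqref{eq-back}, this does not depend on $\al$. Taking $\al=0$ in \eqref{eq-Phi}, we see that $y$ has bounds $(Ce^{C|k|^{3/4}}e^{-|k|}A_k,\,3L)$.

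Since $\psi$ is $\pi$-periodic, $\Wr[\Phi(\cdot-\pi),\psi]=-ky$ on $[0,\pi]$ and $\Wr[\Phi(\cdot+\pi),\psi]=-ky$ on $[-\pi,0]$. Hence $\Wr[\Psi,\psi]=0$ on $[0,\pi]$, and \eqref{eq-D} at $\al=0$ gives $D(\partial_t)y=2y$. The algebraic identity
$$
\Wr[\Phi,\Psi]\,\psi=\Psi\,\Wr[\Phi,\psi]-\Phi\,\Wr[\Psi,\psi]
$$
remains valid with $\partial_t$ in place of $\lam$. Together with \eqref{eq-jump}, these facts give
\begin{equation}\label{eq-flat}
\psi(\al,t)=\Psi(\al;\partial_t)\,y(t)\quad(0\le\al\le\pi),\qquad (D(\partial_t)-2)\,y=0 .
\end{equation}

\step{STEP 4: The test function}
Fix a function $\chi$ on $[t_1,t_2]$, with bounds as in Section \ref{s-calc}, equal to zero near $t_1$ and to one near $t_2$. For $m\ge0$ and $|x|\le r$ put
$$
V(x,\theta,t)=W(x,\theta;\partial_t)(\chi y)(t).
$$
By Proposition \ref{p-W}, this series can be differentiated term by term, and $\partial_tV+\Dh V=0$. The factor $e^{-|k|}$ in the bounds for $y$ cancels the factor $e^{|k|}$ in \eqref{eq-Wbound}. Thus, uniformly in $m$,
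$$
|V|\le Ce^{C|k|^{3/4}}e^{|k|\tau(r)}A_k\le Ce^{|k|(\tau(r)-s+2\eps)} .
$$
Near $t_1$ we have $V=0$. Near $t_2$, formulas \eqref{eq-W} and \eqref{eq-flat} give
$$
V=\int_0^\pi E_{m,k}(x,\theta-\al)\psi(\al,t)\,d\al .
$$

Since $v$ has compact support in $\{|x|<r\}\times P^1$, we have $\frac d{dt}\int vV=\int gV$. Rotation by $\omega$ multiplies $V$ by $e^{im\omega}$, so $\int gV=\int g_mV$. The operator $H_k$ is symmetric for the bilinear pairing, even when $k$ is complex. Therefore
\begin{equation}\label{eq-formula}
\int_0^\pi\psi_0\;e^{-sH_k}\F_{m,k}v(t_2)\,d\al=\int_{t_1}^{t_2}\!\!\int_{\{|x|\le r\}\times P^1}g_mV\,dx\,d\theta\,dt .
\end{equation}
This is the reconstruction formula: its right-hand side involves only the values of $\phi$ on $Q_T$. Taking the supremum over $\psi_0$, we find
\begin{equation}\label{eq-key}
\|e^{-sH_k}\F_{m,k}v(t_2)\|\le Ce^{|k|(\tau(r)-s+2\eps)}\,\|g_m\|
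\end{equation}
for all $m\ge0$ and all admissible $k$.

\step{STEP 5: Low frequencies and summation}
As $v$ has compact support, $k\mapsto e^{-sH_k}\F_{m,k}v(t_2)$ is an entire function with values in $L^2(P^1)$. It is even or odd according to the parity of $m$. Hence \eqref{eq-key} holds on the whole circle $|k|=2$. By the maximum principle it holds for $0\le k\le2$, with another constant. Applying the result to $\bar\phi$, we obtain \eqref{eq-key} for all $k\ge0$ and all $m\in\Z$. Now \eqref{eq-planch} gives
\begin{equation}\label{eq-final}
\|G_\sigma*e^{s\Dh}v(t_2)\|^2\le C\|g\|^2\int_0^\infty e^{-\sigma^2k^2}e^{2k(\tau(r)-s+2\eps)}k\,dk .
\end{equation}
If $\sigma>0$, the integral is finite. If $\sigma=0$ and $T>\tau(R)$, it is finite once $r-R$, $t_2$ and $\eps$ are small enough. Convolution with $G_\sigma$ is a contraction, so \eqref{eq-g}, \eqref{eq-duhamel} and \eqref{eq-final} imply \eqref{eq-obs}. Theorem \ref{t-disc}(i) is proved.

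\section{Obstructions to reconstruction}\label{s-neg}

We construct solutions $K_\zeta$ which depend holomorphically on a parameter $\zeta$. Their restrictions to $Q_T$ can be continued in $\zeta$ further, or with slower growth, than their final states. This is incompatible with \eqref{eq-rec}.

In this section $k\in\mathcal G$ and $\lam=\lam_0(k)$, so that $M\le Ce^{C|k|^{3/4}}$. We write $\Phi_k$ and $\Psi_k$ for the corresponding solutions. By Lemma \ref{l-ground} and the paragraph preceding it, $\Psi_k$ is even and $\pi$-periodic. Hence $\Psi_k'(0)=\Psi_k'(\pi/2)=0$, and \eqref{eq-jump} gives $\Phi_k'\Psi_k=k$ at these two points. For real $k$ it follows from \eqref{eq-Phi} and \eqref{eq-bounds} that
\begin{equation}\label{eq-lower}
M^{-1}\le e^{-k}|\Psi_k(0)|\le M,\qquad M^{-1}\le|\Psi_k(\pi/2)|\le M .
\end{equation}
For real $k$ the function $\Psi_k$ is a multiple of the positive ground state of $H_k$, and $\|\Psi_k\|_\infty\le Ck^2\|\Psi_k\|$ by Sobolev's inequality. Since $\|\Psi_k\|^2\le\|\Psi_k\|_1\|\Psi_k\|_\infty$, the three numbers $\|\Psi_k\|_\infty$, $\|\Psi_k\|$ and $|\int_0^{2\pi}\Psi_k|$ agree up to factors $M$.

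\subsection{Rotation invariant solutions}

Define elliptic coordinates $a\in[0,\pi/2]$, $b\ge0$ by
\begin{equation}\label{eq-ell}
|p|=\sin a\cosh b,\qquad |z|=\cos a\sinh b,\qquad\mbox{so that}\quad |x|^2=\sin^2a+\sinh^2b .
\end{equation}
They are continuous functions on $\PTR$. Put
$$
w_k(x,\theta)=e^{-k}\,\Psi_k(a)\,\Psi_k(\pi/2-ib).
$$
The next identity is a form of Whittaker's integral equation for Mathieu functions \cite[Chapter XIX]{WW}. We include the proof.

\begin{Lemma}\label{l-prod}
For real $k>k_1$,
$$
w_k(x,\theta)=\int_0^{2\pi}e^{ikx\cdot n(\vt)}h_k(\theta-\vt)\,d\vt,\qquad h_k=\frac{e^{-k}\Psi_k(0)\Psi_k(\pi/2)}{\int_0^{2\pi}\Psi_k}\,\Psi_k .
$$
The function $h_k$ is even and $M^{-1}\le\|h_k\|\le M$.
\end{Lemma}

\begin{proof}
For $a,a',\al\in\C$ let $\ell=i\sin a\sin a'\sin\al+\cos a\cos a'\cos\al$. We have $\partial_\al^2\ell=-\ell$ and $\ell^2+(\partial_\al\ell)^2=1-\sin^2a-\sin^2a'$. Therefore
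$$
(\partial_\al^2-k^2\sin^2\al)e^{k\ell}=\left(k^2(1-\sin^2a-\sin^2a'-\sin^2\al-\ell^2)-k\ell\right)e^{k\ell},
$$
which is symmetric in $a,a',\al$. Integrating by parts, we see that $I(a,a')=\int_0^{2\pi}e^{k\ell}\Psi_k(\al)\,d\al$ solves \eqref{eq-mathieu} in each variable. It is even in each variable, so it is a constant multiple of $\Psi_k(a)\Psi_k(a')$. The constant is found at $(a,a')=(0,\pi/2)$, where $\ell=0$.

For $a'=\pi/2-ib$ we have $\ell=i(|p|\sin\al+|z|\cos\al)$. The substitutions $\al\mapsto-\al$ and $\al\mapsto\pi-\al$ show that the absolute values can be dropped in $I$, and \eqref{eq-phase} gives the formula. The bounds on $h_k$ follow from \eqref{eq-lower} and the lines after it.
\end{proof}

Fix $k_0>k_1$. For $\re\zeta<0$ define
\begin{equation}\label{eq-K}
K_\zeta(x,\theta,t)=\int_{k_0}^\infty e^{k\zeta-\lam_0(k)t}\,w_k(x,\theta)\,dk .
\end{equation}
By Lemma \ref{l-prod}, its Fourier transform vanishes for $|\xi|<k_0$, and
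\begin{equation}\label{eq-Khat}
\hat K_\zeta(k\,n(\vt),\theta,t)=\frac{(2\pi)^2}{k}\,e^{k\zeta-\lam_0(k)t}\,h_k(\theta-\vt),\qquad k>k_0 .
\end{equation}
Thus $K_\zeta(0)\in L^2(\PTR)$ and $K_\zeta(t)=e^{t\Dh}K_\zeta(0)$.

\subsection{Continuation outside the disc}

Let $\Omega=\{|x|\le R\}$. If $R<1$, choose $r\in(0,R)$ and put $d=\sqrt{R^2-r^2}$ and $\zeta_*=\tau(r)$. If $R>1$, put $d=\sqrt{R^2-1}$ and $\zeta_*=+\infty$.

\begin{Proposition}\label{p-cont}
The map $\zeta\mapsto K_\zeta|_{Q_T}\in L^2(Q_T)$ continues holomorphically to $\mathcal Z=\{|\im\zeta|<d/2,\ \re\zeta<\zeta_*\}$. If $R>1$, its norm on $\mathcal Z$ is at most $Ce^{C|\zeta|^{3/2}}$.
\end{Proposition}

\begin{proof}
Consider first the points of $Q_T$ where $\sinh b<d$. By \eqref{eq-ell}, there are none if $R>1$. If $R<1$, they form a bounded set on which $\sin a>r$. On that set \eqref{eq-bounds} gives, for real $k$,
$$
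|w_k|\le Me^{-k(1-\cos a)}\le Me^{-k\tau(r)} .
$$
Here we used $|\Psi_k(\pi/2-ib)|\le M$, which follows from \eqref{eq-Phi}. So \eqref{eq-K} converges there, locally uniformly for $\re\zeta<\tau(r)$.

Consider now the points where $\sinh b\ge d$. By the definition of $\Psi$,
$$
w_k=w_k^+-w_k^-,\qquad w_k^\pm=e^{-k}\,\Psi_k(a)\,\Phi_k(\mp\pi/2-ib).
$$
Both terms are holomorphic in $k\in\mathcal G$. Since $\cos(\mp\pi/2-ib)=\mp i\sinh b$, the bounds \eqref{eq-Phi} and \eqref{eq-bounds} give
\begin{equation}\label{eq-integrand}
|e^{k\zeta-\lam_0(k)t}w_k^\pm|\le Me^{-b/2}\exp\left(\re\zeta\,\re k-\tfrac12\sinh b\;|\im k|\right)
\end{equation}
whenever $\pm\im k\ge0$, $|\im\zeta|<d/2$ and $0<t<T$.

If also $\re\zeta<0$, this bound decays exponentially in $|k|$. We may then move the integral of $w_k^\pm$ in \eqref{eq-K} to the curve
$$
\Gamma_\pm=\{u\pm i(u^3-k_0^3):\ u\ge k_0\}\subset\mathcal G .
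$$
On $\Gamma_\pm$ we have $M\le Ce^{Cu^{9/4}}$, and hence
$$
M\exp\left(|\zeta|u-\tfrac d4(u^3-k_0^3)\right)\le Ce^{C|\zeta|^{3/2}} .
$$
In \eqref{eq-integrand} this leaves the factor $\exp(-\frac14\sinh b\,|\im k|)$, whose integral over $\Gamma_\pm$ is at most $C/\sinh b$. The deformed integrals are therefore holomorphic in the whole strip $|\im\zeta|<d/2$, and bounded by
$$
Ce^{C|\zeta|^{3/2}}\,\frac{e^{-b/2}}{\sinh b}\le Ce^{C|\zeta|^{3/2}}(1+|x|)^{-3/2}.
$$
This function is square integrable on $Q_T$, and the proposition follows.
\end{proof}

\medskip\noindent{\it Proof of Theorem \ref{t-disc}(ii) and (iii).}
Suppose that a bounded operator $\Rec$ satisfies \eqref{eq-rec}. Then $F(\zeta)=\Rec(K_\zeta|_{Q_T})$ is holomorphic on $\mathcal Z$ with values in $L^2(\PTR)$. For $\re\zeta<0$ it equals $G_\sigma*K_\zeta(T)$. On any bounded set of frequencies, the right-hand side of \eqref{eq-Khat} is entire in $\zeta$. By the identity theorem, the Fourier transform of $F(\zeta)$ is given by the same formula for all $\zeta\in\mathcal Z$. Hence, for real $\zeta<\zeta_*$,
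\begin{equation}\label{eq-contra}
\|F(\zeta)\|^2\ge c\int_{k_0}^\infty\exp\left(-\sigma^2k^2+2k(\zeta-T)-Ck^{3/4}\right)dk,\qquad c>0 .
\end{equation}

In case (ii) we have $\sigma=0$. Choose $r<R$ with $\tau(r)>T$, and $\zeta\in(T,\tau(r))$. The integral diverges, which is a contradiction.

In case (iii) it suffices to treat $\sigma>0$. Restricting \eqref{eq-contra} to $\zeta/\sigma^2\le k\le\zeta/\sigma^2+1$, we get $\|F(\zeta)\|^2\ge\exp(\zeta^2/\sigma^2-C\zeta)$ for large $\zeta$. This contradicts the bound in Proposition \ref{p-cont}. \hfill$\square$

\begin{remark}\rm
The following picture is only a guide and is not used in the proofs. The exponent in \eqref{eq-K} suggests a singularity where $b=0$ and $\zeta=t+1-\cos a$. These points lie on the unit sphere $|x|^2+(t+1-\zeta)^2=1$. As $\zeta$ grows, this sphere is pushed through the hole $\Omega$ in the plane $t=0$. If $R<1$, it is stopped by the rim when its top is at height $1-\sqrt{1-R^2}$. If $R>1$, it passes through.
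\end{remark}

\subsection{Stripes}

We prove Theorem \ref{t-stripe}. Inequality \eqref{eq-obs} is inherited by closed subsets of $\Omega$ and is invariant under rototranslations. So we may assume that $\Omega=\{|x_2|\le d\}$, and also that $\sigma>0$.

Suppose that \eqref{eq-obs} holds. Apply it to $\phi_0=f_N(x_1)\varphi_0(x_2,\theta)$, where $\varphi_0\in L^2(\R\times P^1)$, $\|f_N\|=1$ and $\hat f_N$ is supported in $[-1/N,1/N]$. After a Fourier transform in $x_1$, the square of each side is the average, with weight $|\hat f_N|^2$, of a function of $\xi_1$. These two functions are continuous by dominated convergence, since the semigroups on the fibres are contractions depending continuously on $\xi$. Letting $N\to\infty$, we obtain \eqref{eq-obs} for the solutions that do not depend on $x_1$, with norms taken in $(x_2,\theta)$ and $t$.

Now repeat the preceding argument with
$$
w_k=e^{-k}e^{ikx_2}\Psi_k(\theta)
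$$
in \eqref{eq-K}. By \eqref{eq-bounds}, $|w_k|\le Me^{-x_2\im k}$ on $\mathcal G$. Where $\pm x_2>d$, move the integral to $\Gamma_\pm$. As in Proposition \ref{p-cont}, the result is holomorphic for $|\im\zeta|<d/2$ and bounded by $Ce^{C|\zeta|^{3/2}}/|x_2|$, which is square integrable on $|x_2|>d$. On the other hand, $\|e^{-k}\Psi_k\|\ge M^{-1}$ for real $k$, by \eqref{eq-lower}. So \eqref{eq-contra} holds again, and it gives the same contradiction as $\zeta\to+\infty$. \hfill$\square$

\section{Consequences for images}\label{s-images}

\subsection{Other regions}

\begin{Corollary}\label{c-union}
Let $\Omega\subset\R^2$ be closed.
\begin{enumerate}[(i)]
\item Let $\beta R<1$. If $\Omega$ is covered by closed discs of radius $R$ whose mutual distances are bounded below by a positive number, then it is reconstructible in every time $T>T^*(R)$.
\item If $\Omega$ contains a disc of radius $R$, then statements (ii) and (iii) of Theorem \ref{t-disc} hold for $\Omega$.
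\end{enumerate}
\end{Corollary}

\begin{proof}
Statement (ii) holds because \eqref{eq-obs} is inherited by closed subsets. For (i), take $r-R$ so small in Section \ref{s-proc} that the translates $\kappa^j$ of $\kappa$ attached to the discs have disjoint supports. By \eqref{eq-duhamel} and \eqref{eq-final}, $\|\kappa^j\phi(T)\|\le C\|g^j\|$, where $g^j$ is the corresponding source and $C$ does not depend on $j$. Sum the squares, and apply \eqref{eq-energy} with $\varpi=1$ on the support of $1-\sum_j\kappa^j$.
\end{proof}

\subsection{Erasing a corruption}

Let $c\in L^2(\PTR)$ represent the difference between a corrupted lift and the uncorrupted one. We say that $c$ is \emph{erasable in time $T$} if there is $u\in L^2(Q_T)$, extended by zero over $\Omega$, such that
\begin{equation}\label{eq-erase}
e^{T\Dh}c+\int_0^Te^{(T-t)\Dh}u(t)\,dt=0 .
\end{equation}
With this input, the corrupted lift reaches at time $T$ exactly the state that the uncorrupted one reaches freely.

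\begin{Proposition}\label{p-erase}
If $\Omega$ is reconstructible in time $T$, then every $c\in L^2(\PTR)$ is erasable in time $T$.

Suppose instead that $\Omega$ contains an infinite stripe of positive width, or a disc of radius $R>1/\beta$, or a disc of radius $R<1/\beta$ with $T<T^*(R)$. Then the corruptions erasable in time $T$ form a meagre subset of $L^2(\Omega\times P^1)$.
\end{Proposition}

\begin{proof}
This is the standard duality argument. Pairing \eqref{eq-erase} with $\phi_0$, we see that it is equivalent to
\begin{equation}\label{eq-dual}
\langle c,\phi(T)\rangle=-\int_0^T\langle u(T-t),\phi(t)\rangle\,dt\qquad\mbox{for all solutions }\phi .
\end{equation}
If \eqref{eq-rec} holds with $\sigma=0$, take $u(T-\cdot)=-\Rec^*c$.

For the second assertion, consider the pairs $(c,u)$ in $L^2(\Omega\times P^1)\times L^2(Q_T)$ which satisfy \eqref{eq-erase}. They form a closed subspace. If its image under $(c,u)\mapsto c$ is not meagre, the open mapping theorem shows that every $c$ is erasable with $\|u\|\le C\|c\|$. Then \eqref{eq-dual} gives $\|\phi(T)\|_{L^2(\Omega\times P^1)}\le C\|\phi\|_{L^2(Q_T)}$.

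Let $\Omega'$ be obtained by slightly shrinking the given disc or stripe. Estimate \eqref{eq-energy} for $\Omega'$ controls $\phi(T)$ outside $\Omega\times P^1$. Hence $\Omega'$ is reconstructible in time $T$, contrary to Theorem \ref{t-disc} or Theorem \ref{t-stripe}.
\end{proof}

\subsection{Lifts of actual images}

Fix $\sigma_0>0$ and an even profile $\varrho(\theta)=\sum_j\varrho_je^{2ij\theta}$ in $L^2(P^1)$ with all $\varrho_j\ne0$. The lift of a smoothed image $f$ is
$$
\bar f(x,\theta)=f(x)\,\varrho(\theta-\theta_f(x)),
$$
where $\theta_f(x)$ is the direction of the level line of $f$, defined almost everywhere for the images below. The numerical lift of \cite{BDGR} has this form, with $\varrho=(2\eps)^{-1}\mathbf 1_{[-\eps,\eps]}$. This profile satisfies our condition when $\eps/\pi$ is irrational.

\begin{Proposition}\label{p-lifts}
In the situation of Theorem \ref{t-disc}(ii) with $\sigma=0$, or of Theorem \ref{t-disc}(iii) with any $\sigma\ge0$, no bounded linear operator satisfies \eqref{eq-rec} for all the data $\phi_0=\bar f$, where $f=G_{\sigma_0}*\mathbf 1_B$ and $B$ ranges over the discs of the plane.
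\end{Proposition}

\begin{proof}
Such an operator would satisfy \eqref{eq-rec} on the closed linear span $\mathcal V$ of these lifts. The proof in Section \ref{s-neg} used \eqref{eq-rec} only for the solutions $K_\zeta$ with $\re\zeta<0$. By \eqref{eq-Khat}, $\hat K_\zeta(k\,n(\vt),\vt+\al,0)$ is even in $\al$. So it suffices to show that $\hat q(k\,n(\vt),\vt+\al)=\sum_jq_je^{2ij\al}$ is odd in $\al$ whenever $q\perp\mathcal V$.

If $B$ is centred at the origin, then $f$ is radial and $\theta_f(\rho\,n(\omega))=\omega$. In terms of the Bessel functions $J_{2j}$,
$$
\widehat{\bar f\,}(k\,n(\vt),\vt+\al)=\sum_j(-1)^j\varrho_je^{2ij\al}\int_{\R^2}f(x)J_{2j}(k|x|)\,dx .
$$
Now $q$ is orthogonal to all translates of $\bar f$. Hence, for almost every $(k,\vt)$ and every centred disc $B$ of rational radius,
$$
\int_BG_{\sigma_0}*\Theta=0,\qquad\mbox{where}\quad\Theta(x)=\sum_j(-1)^j\varrho_j\,\overline{q_j}\,J_{2j}(k|x|).
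$$
The function $\Theta$ is bounded, continuous and radial. It follows that $G_{\sigma_0}*\Theta=0$, and then that $\Theta=0$. The series converges locally uniformly for complex values of $|x|$, and $J_{2j}=J_{-2j}$ vanishes at $0$ exactly to order $2|j|$. By induction on $|j|$ we get $q_j+q_{-j}=0$ for all $j$.
\end{proof}

\appendix
\section{Estimates for the Mathieu equation}

\subsection{Proof of Lemma \ref{l-rec}}

Put $\eta=e^{i\al}$ and look for
$$
\Phi=e^{-i\al/2}e^{-k\eta/2}F(\eta).
$$
Equation \eqref{eq-mathieu} becomes
$$
F''-kF'=qF,\qquad q(\eta)=\frac{\lam-1/4-k^2/2}{\eta^2}+\frac{k^2}{4\eta^4}.
$$
For $\eta\notin(-\infty,0]$, define $F$ by the Volterra equation
$$
F(\eta)=1+\int_0^\infty\frac{1-e^{-ks}}{k}\,q(\eta+s)F(\eta+s)\,ds .
$$
Since $|1-e^{-ks}|\le2$, the successive approximations converge locally uniformly. So $F$ is holomorphic in $(\eta,k,\lam)$, and
$$
F'(\eta)=-\int_0^\infty e^{-ks}q(\eta+s)F(\eta+s)\,ds .
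$$
This gives a solution $\Phi$ on $|\re\al|<\pi$. It extends to all $\al\in\C$, holomorphically in the parameters, because \eqref{eq-mathieu} is linear with entire coefficients.

Along the line $\re\al=\pi/2$ we have $\Phi(\al-\pi)=ie^{-i\al/2}e^{k\eta/2}F(-\eta)$. As $\im\al\to-\infty$, $F(\pm\eta)\to1$ and $F'(\pm\eta)\to0$. Since $\partial_\al=i\eta\partial_\eta$, the constant $\Wr[\Phi,\Phi(\cdot-\pi)]$ equals $(i\eta^{-1})(i\eta)k=-k$.

We turn to \eqref{eq-Phi}. Let $|k|\ge2$ and $\Lambda=|k|+|\lam|$. The half-strip in $\Sigma$ corresponds to $\re\eta\ge0$, $|\eta|\ge1$. There $|\eta+s|^2\ge|\eta|^2+s^2$, whence
$$
\frac2{|k|}\int_0^\infty|q(\eta+s)|\,ds\le\frac{\pi\Lambda}{|\eta|}.
$$
If $|\eta|\ge\Lambda^{1/3}$, Gronwall's lemma gives $|F|\le e^{\pi\Lambda^{2/3}}$, and so $|F|+|F'|\le M$. Moreover $e^{-k\eta/2}=e^{-k\cos\al}e^{k/(2\eta)}$ with $|k/\eta|\le\Lambda^{2/3}$. This proves \eqref{eq-Phi} for $|\eta|\ge\Lambda^{1/3}$.

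Let now $\al_1\in\Sigma$ be a point where $|\eta|<\Lambda^{1/3}$. There is a path in $\Sigma$, starting at $\al_1$, along which $\cos\al$ moves horizontally to the right. If $\cos\al_1$ is real, it consists of the real segment from $\al_1$ to $0$ (when $\al_1$ is real), followed by the negative imaginary axis. Otherwise it exists because the cosine maps the open half-strip conformally onto $\{\re c>0\}\setminus(0,1]$. Stop at the first point $\al_0$ where $|\eta|=\Lambda^{1/3}$. On this path $|\cos\al|\le\Lambda^{1/3}$. With $c=\cos\al$ we have $|d\al|=|dc|/|c^2-1|^{1/2}$, so the length of the path is at most
$$
\int_{-1}^{\Lambda^{1/3}}\frac{ds}{|s^2-1|^{1/2}}\le C\log\Lambda .
$$

The function $Y=e^{k\cos\al}\Phi$ satisfies
$$
\left(e^{-2k\cos\al}Y'\right)'=-(k\cos\al+\lam)\,e^{-2k\cos\al}\,Y .
$$
Run along the path from $\al_0$ to $\al_1$. Since $\re k>0$, the quantity $\re(k\cos\al)$ decreases. Also $|k\cos\al+\lam|\le N^2$, where $N=\Lambda^{2/3}$. Therefore
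$$
|Y'(\al)|\le|Y'(\al_0)|+N^2\int_{\al_0}^\al|Y|\,|d\al|,\qquad |Y(\al)|\le|Y(\al_0)|+\int_{\al_0}^\al|Y'|\,|d\al| .
$$
By Gronwall's lemma, $N|Y|+|Y'|$ grows at most by the factor $\exp(C\Lambda^{2/3}\log\Lambda)\le M$. At $\al_0$ it is at most $M$, by the previous case. Powers of $\Lambda$, and thus of $|\eta|$, are absorbed in $M$. This proves \eqref{eq-Phi} at $\al_1$. \hfill$\square$

\subsection{Proof of Lemma \ref{l-ground}}

All estimates below hold as $\re k\to\infty$ with $|\im k|<(\re k)^3$. In this region $e^{-c\re k}$ is smaller than any power of $|k|^{-1}$, for each $c>0$. Write $\lam=k+\mu$. The estimates are uniform for $|\mu|\le1$.

On $[0,\pi/2]$ put $w=e^{k\cos\al}/\cos(\al/2)$ and $\rho=w^2$. A direct computation gives
$$
w''=(k^2\sin^2\al-k+\nu)\,w,\qquad \nu(\al)=\tfrac14+\tfrac12\tan^2(\al/2).
$$
Hence $\psi=wZ$ solves \eqref{eq-mathieu} if and only if $(\rho Z')'=-(\mu+\nu)\rho Z$. Take $Z(\pi/2)=1$ and $Z'(\pi/2)=k-\frac12$, so that $\psi'(\pi/2)=0$. Then
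\begin{equation}\label{eq-Zprime}
\rho(\al)Z'(\al)=2k-1+\int_\al^{\pi/2}(\mu+\nu)\rho Z\,ds .
\end{equation}
The condition $\psi'(0)=0$ reads $Z'(0)=0$. When it holds, $\psi$ is even about both $0$ and $\pi/2$, and hence $\pi$-periodic.

We first estimate $Z$. Integrating \eqref{eq-Zprime} gives
$$
Z(\al)=Z_0(\al)-\int_\al^{\pi/2}\left(\int_\al^s\frac{\rho(s)}{\rho(s')}\,ds'\right)(\mu+\nu(s))Z(s)\,ds,
$$
where
$$
Z_0(\al)=1-(2k-1)\int_\al^{\pi/2}e^{-2k\cos s}\cos^2(s/2)\,ds .
$$
The inner integral is $O(|k|^{-1/2})$. Indeed $|e^{2k(\cos s-\cos s')}|\le1$ for $s'\le s$. The part $s'\le|k|^{-1/2}$ is estimated trivially. On the remaining part we integrate by parts once, using that $1/(k\sin s')$ has size and total variation $O(|k|^{-1/2})$.

One integration by parts shows that $Z_0$ is bounded on $[\pi/4,\pi/2]$. Two show that
$$
\int_{\pi/4}^{\pi/2}e^{-2k\cos s}\cos^2(s/2)\,ds=\frac1{4k}+O(|k|^{-2}).
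$$
On $[0,\pi/4]$ the integrand is $O(e^{-\re k})$, so $Z_0=\frac12+O(|k|^{-1})$ there. Consequently $Z=Z_0+O(|k|^{-1/2})$ is bounded on $[0,\pi/2]$, and $Z(0)=\frac12+o(1)$. By \eqref{eq-Zprime}, $Z'$ is bounded on $[0,\pi/4]$.

Now evaluate \eqref{eq-Zprime} at $\al=0$, where $\rho=e^{2k}$. The term $2k-1$ and the interval $[\pi/4,\pi/2]$ give negligible contributions. On $[0,\pi/4]$ substitute $y=2\sin(s/2)$. We obtain
$$
Z'(0)=\int_0^{y_0}e^{-ky^2}A(y)\,dy+O(|k|^{-1}),\qquad y_0=2\sin(\pi/8),
$$
where $A$ is bounded in $C^1$ and $A(0)=(\mu+\frac14)Z(0)$. We have $\int_0^{y_0}e^{-ky^2}dy=\frac12\sqrt{\pi/k}+O(|k|^{-1})$. The contribution of $A(y)-A(0)$ is $O(|k|^{-1}\log|k|)$, as one sees by splitting at $y=|k|^{-1/2}$ and integrating by parts beyond that point. Thus
$$
4\sqrt{k/\pi}\;Z'(0)=\mu+\tfrac14+o(1).
$$

The left-hand side is holomorphic in $(k,\mu)$. If $k_1$ is large, Rouch\'e's theorem shows that for each $k\in\mathcal G$ it has exactly one zero $\mu(k)$ in $|\mu|<1$. This zero is simple, so it depends holomorphically on $k$. For real $k$, the number $k+\mu(k)$ is an eigenvalue of $H_k$. By \eqref{eq-eig} it equals $\lam_0(k)$, after increasing $k_1$ if necessary. \hfill$\square$

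\end{document}
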